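\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\N}{\mathcal{N}}

\begin{document}

\title{Testing for interference with arbitrary outcomes:\\
the worst-case tail of the studentized Hausman statistic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Interference can be detected by comparing a unit-randomized arm of an experiment
with a cluster-randomized arm. The existing type I error guarantee for this
Hausman-type test is Chebyshev's inequality, and it presupposes an observable
upper bound on the variance. We show that the bound proposed for this purpose can
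fail, and we remove the need for one. After studentization by an exactly unbiased
variance estimator, the statistic $T$ satisfies $\pr(T\ge x)\le e^{-\theta x^2}$
for every sample size and all potential outcomes free of interference. No
boundedness, moment or homogeneity condition is needed. The exponent is explicit,
equals $0.283\ldots$ when all allocations are equal, and is optimal: the worst-case
tail is of exact order $x^{-1}e^{-\theta x^2}$. A second finite-sample test recovers
the normal critical value in large experiments. In the linear interference model
on disjoint cliques, it attains asymptotically the greatest power possible for any
design and any valid test, whereas every conditional randomization test needs at
least $27/16$ times as many units.
\end{abstract}

\tableofcontents

\section{Introduction}

The usual analysis of a randomized experiment gives each unit two potential
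outcomes, one under treatment and one under control \citep{rubin}. This is
legitimate only if no unit responds to the treatment of another. On online
platforms that premise is doubtful, so it is worth testing. The outcomes recorded
on such platforms are also very skewed, and treatment effects differ between
communities. A useful test should mistake neither feature for interference.

Much work aims at estimating effects despite interference, for example through
two-stage designs \citep{hudgens} or graph clustering \citep{ugander}. For testing,
the established finite-sample tools are conditional randomization tests
\citep{aronow,athey,basse,puelz}, recently developed for saturation designs by
\citet{liu}. They hold fixed the treatments of some focal units and discard the
outcomes of the others. \citet{gao} show that no test is uniformly consistent
against a general exposure model, and give a consistent test against
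linear-in-means alternatives with bounded outcomes. Finite-sample inference on
average effects through concentration inequalities is studied by \citet{sandoval}
and \citet{freidling}.

\citet{source} take a different route, modelled on the test of \citet{hausman};
see also \citet{saveski}. Their hierarchical design yields two estimates of the
same effect, and their difference $\Delta$ uses every outcome. Their main result
gives the null mean and an approximate null variance of $\Delta$ for clusters of
equal size. It leads to the bound $\pr(|\Delta|\ge x\hat\sigma)\le x^{-2}$,
provided that $\hat\sigma^2\ge\var(\Delta)$ for the realized data. They offer an
estimator for which this proviso is claimed in expectation only.

We replace that conditional, polynomial bound by an unconditional, exponential one,
and determine the worst-case tail up to a constant factor. The numerator of our
statistic is the same $\Delta$. The result covers the original design with equal
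allocations, its stratified form with arbitrary allocations, and a Bernoulli form
with clusters of arbitrary sizes. The worst case is not Gaussian: its exponent is
strictly less than $1/2$.

The core of the proof is an inequality for self-normalized sums of independent
variables that are neither symmetric nor identically distributed. Under symmetry,
the bound $e^{-x^2/2}$ goes back to \citet{efron}. Without symmetry, \citet{gine}
obtain sub-Gaussian bounds with unspecified constants for identically distributed
summands, and \citet{shao} finds their large deviation rate. \citet{bercu} treat
increments that are heavy on the left, and \citet{pinelis07,pinelis09} gives
bounds with modified normalizers that depend on the laws of the summands. Our
summands need not be heavy on the left, and their laws depend on unobserved
potential outcomes.

Section~\ref{sec:method} defines the designs and the statistic.
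Section~\ref{sec:theory} contains the results on the two types of error.
Section~\ref{sec:var} treats Bernoulli and stratified designs, and
Section~\ref{sec:num} compares critical values. Proofs are in the Appendix.

\section{Methodology}\label{sec:method}

\subsection{Hierarchical randomization}

There are $N$ units, grouped into $M$ clusters. Unit $i$ has a fixed real potential
outcome $Y_i(z)$ for each $z\in\{0,1\}^N$, and we observe $Y_i=Y_i(Z)$ for a random
assignment $Z$. The null hypothesis is
\[
H_0:\quad Y_i(z)\text{ depends on }z\text{ only through }z_i\qquad(i=1,\dots,N).
\]
Under $H_0$ we write $Y_i(0)$ and $Y_i(1)$. These $2N$ numbers are unrestricted.

In the design of \citet{source}, all clusters have $k$ units. A simple random sample
of $m_{cr}$ clusters forms arm $cr$, whose units have $W_i=1$. The other $m_{cbr}$
clusters form arm $cbr$, whose units have $W_i=0$. Treatment goes to a simple random
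sample of the units of arm $cr$ and, independently, to a simple random sample of the
clusters of arm $cbr$. We call this the \emph{equal-split design} when all three
sampling fractions are $1/2$.

For any design, let $\pi_i(w,z)=\pr(W_i=w,Z_i=z)$, assumed positive, and put
\[
\Delta=\frac1N\sum_{i=1}^N\frac{s_iY_i}{\pi_i(W_i,Z_i)},\qquad s_i=(2W_i-1)(2Z_i-1).
\]
In the design above, $\Delta$ is the difference in means in arm $cr$ minus the
difference in means in arm $cbr$, which is the estimator of \citet{source}.

\subsection{Blocks and the studentized statistic}

We use one structural property of a design. It concerns a partition
$B_1,\dots,B_L$ of the units into blocks, which may be random but is known to the
analyst.

\begin{definition}
A design with blocks is \emph{$p$-blocked} if there is a finitely valued random
variable $G$, possibly on an enlarged probability space, that determines the blocks
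and given which:
\begin{enumerate}
\item[(i)] the restrictions of $(W,Z)$ to the blocks are independent;
\item[(ii)] each restriction takes each of its possible values with probability at
least $p$;
\item[(iii)] $\pr(W_i=w,Z_i=z\mid G)=\pi_i(w,z)$ for all $i,w,z$.
\end{enumerate}
\end{definition}

Since a unit can fall in four cells $(w,z)$, necessarily $p\le1/4$. The variable $G$
appears only in proofs. The analyst computes
\begin{equation}\label{eq:T}
D_l=\frac1N\sum_{i\in B_l}\frac{s_iY_i}{\pi_i(W_i,Z_i)},\qquad
V^2=\sum_{l=1}^LD_l^2,\qquad T=\frac{\Delta}{V},
\end{equation}
with $T=0$ if $V=0$. Note that $\Delta=\sum_lD_l$.

The equal-split design has no independent pieces at first sight, but blocks can be
formed after the experiment. Call four clusters a \emph{quartet} if one is a treated
cluster of arm $cbr$, one is a control cluster of arm $cbr$, and two are clusters of
arm $cr$ with $k$ treated units between them. Choose uniformly at random a family of
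disjoint quartets of the largest possible size. Take as blocks these quartets and,
if it is not empty, the union of the remaining clusters.

\begin{lemma}\label{lem:equal}
With these blocks, the equal-split design is $1/4$-blocked. For fixed $k$, the
fraction of clusters in the remainder block tends to zero in probability as
$M\to\infty$.
\end{lemma}

\section{Theory}\label{sec:theory}

\subsection{The type I error}

For $0<p\le1/4$, define
\[
I(r)=r\log\frac rp+(1-r)\log\frac{1-r}{1-p},\qquad
t(r)=\frac{(p-r)^2}{p^2+(1-2p)r},\qquad
\theta_p=\min_{0\le r<p}\frac{I(r)}{t(r)} .
\]
The following is our main result.

\begin{theorem}\label{thm:main}
There are positive constants $a_p$ and $A_p$, depending only on $p$, with the
following properties.
\begin{enumerate}
\item[(a)] In every $p$-blocked design, for all potential outcomes satisfying $H_0$
and all $x>0$,
\[
\pr(T\ge x)\le\min\left(1,\frac{A_p}{x}\right)e^{-\theta_px^2}.
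\]
The same bound holds for $-T$.
\item[(b)] For every $x\ge1$, the supremum of $\pr(T\ge x)$ over these designs and
outcomes is at least $a_px^{-1}e^{-\theta_px^2}$. For $p=1/4$ this remains true if
only the equal-split designs of Lemma~\ref{lem:equal} are allowed.
\item[(c)] We have $p/2\le\theta_p\le-\log(1-p)$ and $0.283\le\theta_{1/4}\le0.2834$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:test}
In a $p$-blocked design, the test that rejects $H_0$ when
$|T|\ge\{\log(2/\alpha)/\theta_p\}^{1/2}$ has type I error at most $\alpha$. As
$\alpha\to0$, this critical value is within $o(1)$ of the infimum of those valid for
all $p$-blocked designs.
\end{corollary}

The outcomes that give (b) are not extreme. In the equal-split design they are
$Y_i(0)=1$ and $Y_i(1)=3$ in some clusters, and zero elsewhere. Up to scale, a large
cluster of the first kind contributes about $1$ to $\Delta$ with probability $3/4$,
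and $-3$ with probability $1/4$. This skewness is why the exponent $1/2$ cannot be
attained.

\subsection{Variance estimators}

The estimator $\hat\sigma^2$ of \citet{source} is of Neyman's form. It is a sum of
four terms, each a sample variance divided by its sample size. The four samples are
the treated and the control outcomes in arm $cr$, and the treated and the control
cluster means in arm $cbr$.

\begin{theorem}\label{thm:var}
\begin{enumerate}
\item[(a)] In every $p$-blocked design, $H_0$ implies $E(\Delta)=0$ and
$E(V^2)=\var(\Delta)$.
\item[(b)] In the design of \citet{source} with half of each arm treated, $M$ even
and $m_{cr},m_{cbr}\ge4$, there are outcomes in $\{-1/2,1/2\}$ that satisfy $H_0$ and
for which, whatever the assignment,
\[
\hat\sigma^2\le\frac1{km_{cr}-2}+\frac1{m_{cbr}-2},\qquad\text{while}\qquad
\var(\Delta)=\frac M{M-1}\left(\frac1{m_{cr}}+\frac1{m_{cbr}}\right).
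\]
If $k$, $m_{cr}$ and $m_{cbr}/m_{cr}$ tend to infinity, then
$|\Delta|/\hat\sigma\to\infty$ in probability.
\end{enumerate}
\end{theorem}

Part (b) contradicts the inequality $E(\hat\sigma^2)\ge\var(\Delta)$ in Theorem~2 of
the arXiv version of that paper. The proof there takes
$M/(k^2m_{cr}m_{cbr})-1/(k^2m_{cbr})$ to be negative, but it equals $1/(k^2m_{cr})$.
Thus even the Chebyshev test based on $\hat\sigma$ can reject a true null with
probability tending to one. With equal arms and $k,M\to\infty$, the same example
makes the nominal $5\%$ normal test reject with limiting probability at least
$2\Phi(-1.96/\sqrt2)>0.16$, where $\Phi$ is the standard normal distribution
function.

\subsection{Recovering the normal critical value}

A fixed critical value for $T$ must allow for the worst case. The test can be
sharpened when the data show that no block dominates. Put $c=(1-p)/p$. Let
$b=\max_lD_l$, let $J$ be the first index at which the maximum is attained, and set
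\[
S=\sum_{l\ne J}\max(D_l,-cb),\qquad U^2=\sum_{l\ne J}\max(D_l,-cb)^2,\qquad
P_+=\Phi\left(-\frac SU\right)+3\left(\frac b{pU}\right)^{2/3}.
\]
Set $P_+=1$ if $b\le0$ or $U=0$. Define $P_-$ in the same way from
$-D_1,\dots,-D_L$.

\begin{theorem}\label{thm:normal}
In every $p$-blocked design, for all potential outcomes satisfying $H_0$ and all
$0<\alpha\le1/2$, we have $\pr(P_+\le\alpha)\le\alpha$ and
$\pr(P_-\le\alpha)\le\alpha$.
\end{theorem}

The proof shows that, once $G$ and the maximum are given, the truncated
contributions are independent, have a known range and have nonpositive means. Any
test valid for such variables could be used in place of $P_+$. We have not optimized
the correction term, which is small only when there are very many blocks.

\subsection{The type II error}

As in \citet{source}, we assess power in the model
\begin{equation}\label{eq:model}
Y_i(Z)=\mu+\beta Z_i+\frac{\gamma}{|\N_i|}\sum_{j\in\N_i}Z_j+\epsilon_i .
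\end{equation}
The neighbourhood $\N_i$ is nonempty and excludes $i$. The $\epsilon_i$ are
independent $N(0,\sigma^2)$ variables, independent of the design. Let $\rho_C$ be the
average over $i$ of the fraction of $\N_i$ lying in the cluster of $i$. We take
$\gamma\ge0$, the other sign being symmetric. For clusters of size $k\ge2$, put
\[
\kappa=\frac k{k-1},\qquad \delta_N=\frac{\kappa\gamma\sqrt N}{\sigma},\qquad
z_\alpha=\Phi^{-1}(1-\alpha).
\]

For even $k$ and $M=4L$, the \emph{quartet design} forms its quartets in advance.
Divide the clusters uniformly at random into $L$ blocks of four. Independently in
each block, choose at random one treated and one control cluster for arm $cbr$. Put
the other two in arm $cr$ and treat a random half of each.

\begin{theorem}\label{thm:power}
The quartet design is $1/4$-blocked. Under (\ref{eq:model}), along any sequence of
networks with $M\to\infty$, $\delta_N\to\delta<\infty$ and $\rho_C\to\rho$, the
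statistic $T$ converges in law to $N(-\delta\rho/4,1)$, and
\[
\pr(P_-\le\alpha)\to\Phi(\delta\rho/4-z_\alpha)\qquad(0<\alpha\le1/2).
\]
\end{theorem}

No condition on degrees or on the growth of $k$ is required. To compare this with
other procedures, let $\omega$ denote all the randomization in an arbitrary design
and analysis, including $Z$. A test is a function $\phi(\omega,Y)\in[0,1]$. It has
level $\alpha$ if $E(\phi)\le\alpha$ for all fixed outcomes satisfying $H_0$.

We call $\phi$ a \emph{conditional randomization test} of level $\alpha$ if there is
a discrete function $\mathcal C$ of $\omega$ with the following properties. It
determines a focal set $F$ and the treatments $Z_F$; the test uses only the outcomes
in $F$; and $E\{\phi(\omega,y)\mid\mathcal C\}\le\alpha$ for every fixed $y$. The
focal set may depend on $Z$. This class contains the tests of $H_0$ of \citet{aronow},
\citet{athey}, \citet{basse} and \citet{puelz}.

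\begin{theorem}\label{thm:envelope}
Suppose that (\ref{eq:model}) holds and that the network is a disjoint union of
cliques of size $k\ge2$. For every $N$ and every design:
\begin{enumerate}
\item[(a)] every test of level $\alpha$ has power at most $\Phi(\delta_N/4-z_\alpha)$;
\item[(b)] every conditional randomization test of level $\alpha$ has power at most
$\Phi(\delta_N/\sqrt{27}-z_\alpha)$.
\end{enumerate}
\end{theorem}

Taking the cliques as clusters gives $\rho_C=1$. For even $k$, the quartet design
with $P_-$ therefore attains the bound in (a) asymptotically. Relative to it, a
conditional randomization test has asymptotic efficiency at most $16/27$, however its
design, focal units and statistic are chosen. We claim this optimality only for
disjoint cliques.

\section{Variations of the hierarchical design}\label{sec:var}

\subsection{Bernoulli randomization}

Let the clusters have arbitrary sizes. Send each independently to arm $cr$ with
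probability $q\in(0,1)$. Treat each unit of arm $cr$, and each cluster of arm $cbr$,
independently with probability $a/K$, where $0<a<K$ are integers.

\begin{lemma}\label{lem:bern}
With the clusters as blocks, this design is $p$-blocked for $p=\min(q,1-q)/K$. If
$a=1$, the lower bound of Theorem~\ref{thm:main}(b) holds within the family of
designs with the given $q$ and $K$.
\end{lemma}

In this design $T$ is not invariant to shifts of the outcomes. One may first subtract
from $Y_i$ any prespecified function of $Z_i$ and of pre-experiment data, since this
preserves $H_0$.

\subsection{Stratification}

Suppose that the design of \citet{source} is run independently in each of $L$ strata.
Then $\Delta$ is their stratified estimator, and $D_l$ is the estimate in stratum $l$
times that stratum's share of the units. The sampling fractions may vary between
strata and between arms.

\begin{lemma}\label{lem:strat}
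Suppose that all fractions of clusters sent to arm $cr$ are multiples of $1/K_1$, and
that all treated fractions are multiples of $1/K_2$. With the strata as blocks, the
design is $p$-blocked for $p=1/(K_1K_2)$.
\end{lemma}

The value of $p$ does not depend on the sizes of the strata. Since $|T|\le\sqrt L$,
the test needs many blocks. For an unstratified design with fixed counts, we have
constructed such blocks only for equal splits.

\section{Numerical illustration}\label{sec:num}

Table~\ref{tab} lists two-sided critical values for equal allocations. The first row
applies to $\Delta/\hat\sigma$ and is justified when $\hat\sigma^2\ge\var(\Delta)$.
The second applies to $T$ and requires no condition on the outcomes.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
$\alpha$ & $0.05$ & $0.01$ & $0.001$ & $0.0001$\\ \hline
Chebyshev, $\alpha^{-1/2}$ & $4.47$ & $10$ & $31.6$ & $100$\\
Corollary~\ref{cor:test} & $3.62$ & $4.33$ & $5.19$ & $5.92$
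\end{tabular}
\caption{Critical values. The second row is $\{\log(2/\alpha)/0.283\}^{1/2}$, rounded
up.}\label{tab}
\end{table}

\begin{thebibliography}{99}\small

\bibitem[Aronow(2012)]{aronow} Aronow, P.~M. (2012). A general method for detecting
interference between units in randomized experiments. \emph{Sociol. Methods Res.}
41, 3--16.

\bibitem[Athey et~al.(2018)]{athey} Athey, S., Eckles, D. and Imbens, G.~W. (2018).
Exact $p$-values for network interference. \emph{J. Amer. Statist. Assoc.} 113,
230--240.

\bibitem[Basse et~al.(2019)]{basse} Basse, G., Feller, A. and Toulis, P. (2019).
Randomization tests of causal effects under interference. \emph{Biometrika} 106,
487--494.

\bibitem[Bercu and Touati(2008)]{bercu} Bercu, B. and Touati, A. (2008). Exponential
inequalities for self-normalized martingales with applications. \emph{Ann. Appl.
Probab.} 18, 1848--1869.

\bibitem[C\^irtoaje and Baiesu(2011)]{cirtoaje} C\^irtoaje, V. and Baiesu, A. (2011).
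An extension of Jensen's discrete inequality to half convex functions. \emph{J.
Inequal. Appl.} 2011, 101.

\bibitem[Efron(1969)]{efron} Efron, B. (1969). Student's $t$-test under symmetry
conditions. \emph{J. Amer. Statist. Assoc.} 64, 1278--1302.

\bibitem[Freidling(2026)]{freidling} Freidling, T. (2026). Randomization inference
with concentration inequalities. arXiv:2609.18586.

\bibitem[Gao et~al.(2026)]{gao} Gao, C., Harshaw, C., S\"avje, F. and Wang, Y.
(2026). On the impossibility of specification testing of interference models based on
exposure mappings. arXiv:2605.09726.

\bibitem[Gin\'e et~al.(1997)]{gine} Gin\'e, E., G\"otze, F. and Mason, D.~M. (1997).
When is the Student $t$-statistic asymptotically standard normal? \emph{Ann. Probab.}
25, 1514--1531.

\bibitem[Hausman(1978)]{hausman} Hausman, J.~A. (1978). Specification tests in
econometrics. \emph{Econometrica} 46, 1251--1271.

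\bibitem[Hudgens and Halloran(2008)]{hudgens} Hudgens, M.~G. and Halloran, M.~E.
(2008). Toward causal inference with interference. \emph{J. Amer. Statist. Assoc.}
103, 832--842.

\bibitem[Liu et~al.(2026)]{liu} Liu, J., Shaikh, A.~M. and Zhong, L. (2026).
Randomization tests in randomized saturation designs. arXiv:2607.04257.

\bibitem[Ming et~al.(2026)]{ming} Ming, J., Ramdas, A., Shen, Y., Wang, R. and
Waudby-Smith, I. (2026). Combining e-values using demi-supermartingales.
arXiv:2603.10329.

\bibitem[Pinelis(2007)]{pinelis07} Pinelis, I. (2007). Exact inequalities for sums of
asymmetric random variables, with applications. \emph{Probab. Theory Related Fields}
139, 605--635.

\bibitem[Pinelis(2009)]{pinelis09} Pinelis, I. (2009). Optimal two-value zero-mean
disintegration of zero-mean random variables. \emph{Electron. J. Probab.} 14,
663--727.

\bibitem[Pouget-Abadie et~al.(2019)]{source} Pouget-Abadie, J., Saint-Jacques, G.,
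Saveski, M., Duan, W., Ghosh, S., Xu, Y. and Airoldi, E.~M. (2019). Testing for
arbitrary interference on experimentation platforms. \emph{Biometrika} 106, 929--940.
arXiv:1704.01190.

\bibitem[Puelz et~al.(2022)]{puelz} Puelz, D., Basse, G., Feller, A. and Toulis, P.
(2022). A graph-theoretic approach to randomization tests of causal effects under
general interference. \emph{J. R. Stat. Soc. B} 84, 174--204.

\bibitem[Rogozin(1961)]{rogozin} Rogozin, B.~A. (1961). On the increase of dispersion
of sums of independent random variables. \emph{Theory Probab. Appl.} 6, 97--99.

\bibitem[Rubin(1974)]{rubin} Rubin, D.~B. (1974). Estimating causal effects of
treatments in randomized and nonrandomized studies. \emph{J. Educ. Psychol.} 66,
688--701.

\bibitem[Sandoval et~al.(2026)]{sandoval} Sandoval, R.~J., Balakrishnan, S., Feller,
A., Jordan, M.~I. and Waudby-Smith, I. (2026). On nonasymptotic confidence intervals
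for treatment effects in randomized experiments. arXiv:2601.11744.

\bibitem[Saveski et~al.(2017)]{saveski} Saveski, M., Pouget-Abadie, J.,
Saint-Jacques, G., Duan, W., Ghosh, S., Xu, Y. and Airoldi, E.~M. (2017). Detecting
network effects: randomizing over randomized experiments. \emph{Proc. KDD},
1027--1035.

\bibitem[Shao(1997)]{shao} Shao, Q.-M. (1997). Self-normalized large deviations.
\emph{Ann. Probab.} 25, 285--328.

\bibitem[Shevtsova(2010)]{shevtsova} Shevtsova, I.~G. (2010). An improvement of
convergence rate estimates in the Lyapunov theorem. \emph{Dokl. Math.} 82, 862--864.

\bibitem[Ugander et~al.(2013)]{ugander} Ugander, J., Karrer, B., Backstrom, L. and
Kleinberg, J. (2013). Graph cluster randomization: network exposure to multiple
universes. \emph{Proc. KDD}, 329--337.

\end{thebibliography}

\appendix
\section{Proofs}

Besides textbook facts, we use two published inequalities for independent real
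variables $\zeta_l$.

\emph{Kolmogorov--Rogozin inequality} \citep{rogozin}. Write
$\mathcal Q(\zeta;d)=\sup_y\pr(y\le\zeta\le y+d)$. There is an absolute constant $A$
such that, for all $d_l\in(0,1]$,
\[
\mathcal Q\Big(\sum_l\zeta_l;1\Big)\le
A\Big[\sum_ld_l^2\{1-\mathcal Q(\zeta_l;d_l)\}\Big]^{-1/2}.
\]

\emph{Berry--Esseen inequality} \citep{shevtsova}. If $E(\zeta_l)=0$ and
$s^2=\sum_lE(\zeta_l^2)>0$, the distribution function of $\sum_l\zeta_l/s$ differs
from $\Phi$ by at most $0.56\,s^{-3}\sum_lE|\zeta_l|^3$.

The definition of a $p$-blocked design enters through the following fact.
\begin{quote}
$(*)$ Under $H_0$ and given $G$, the $D_l$ are independent, have mean zero, and take
each of their values with probability at least $p$.
\end{quote}
Indeed, under $H_0$ the variable $D_l$ is a function of the assignment in $B_l$. By
(iii), the term of unit $i$ has conditional mean
$N^{-1}\sum_{w,z}(2w-1)(2z-1)Y_i(z)=0$.

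\section*{Proof of Lemma~\ref{lem:equal}}

\emph{A symmetry criterion.} Suppose that, given a variable $G_0$ determining the
blocks, the block assignments are independent and have two symmetries. First, the law
of $W_B$ is invariant under $w\mapsto1-w$. Second, given $W_B$, the law of $Z_B$ is
invariant under $z\mapsto1-z$. Then the design is $1/4$-blocked.

To see this, generate each block assignment as follows. Draw the unordered pair
$\{w,1-w\}$. For each of its two members, draw an unordered pair $\{z,1-z\}$ from the
conditional law given that member. Finally choose one of the four resulting
assignments uniformly. Let $G$ record $G_0$ and all the unordered pairs. Each unit
occupies each cell in exactly one of the four assignments, so (i)--(iii) hold.

\emph{The equal-split design.} Here $(W,Z)$ is uniform on its support. Every block,
including the remainder, is balanced, meaning that it has a quarter of its units in
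each cell. Define the type of a block as the multiset of treated counts of its $cr$
clusters, up to applying the reflection $r\mapsto k-r$ to the whole multiset. Let
$G_0$ record the chosen family of quartets and the types of all blocks. Fix a possible
value of $G_0$, and let $\Omega_l$ be the set of balanced assignments of $B_l$ with
the recorded type.

The multiset $\{r,k-r\}$ of a quartet is unchanged by reflection. Hence all
assignments in $\prod_l\Omega_l$ have the same overall multiset of treated counts, up
to reflection. The number of families of disjoint quartets of any given size depends
only on that multiset up to reflection. So the recorded family is a largest one for
every assignment in $\prod_l\Omega_l$, and it is selected with the same probability
for each. Given $G_0$, the assignment is therefore uniform on $\prod_l\Omega_l$.

Each $\Omega_l$ is invariant under complementing $Z$ and under permuting the clusters
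of $B_l$. Each arm has half of these clusters, so a permutation takes $w$ to $1-w$.
The criterion now applies.

Finally, let $n_r$ count the $cr$ clusters with $r$ treated units. The remainder has
at most $2+2\sum_{r<k/2}|n_r-n_{k-r}|$ clusters. For fixed $k$, the counts of any two
$cr$ clusters converge to independent binomial $(k,1/2)$ variables. By Chebyshev's
inequality, $2n_r/M\to\binom kr2^{-k}$ in probability. This limit is symmetric in $r$
and $k-r$, which proves the last claim.

\section*{Proof of Theorem~\ref{thm:main}}

\subsection*{Part (c)}

The ratio $I(r)/t(r)$ is continuous on $[0,p)$. It tends to $1/2$ as $r\to p$ and
equals $-\log(1-p)<1/2$ at $r=0$. So the minimum is attained at some $r_*\in[0,p)$,
and $\theta_p\le-\log(1-p)<1/2$. On $(0,p]$ we have $I''\ge1/p$, whence
$I(r)\ge(p-r)^2/(2p)$. Since $t(r)\le(p-r)^2/p^2$, this gives $\theta_p\ge p/2$.

For $p=1/4$ we have $t(r)=(1-4r)^2/(1+8r)$. At $r_0=0.0055$,
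$I(r_0)=0.259623\ldots$ and $t(r_0)=0.916172\ldots$, so $\theta_{1/4}\le0.2834$.

For the lower bound put $F=I-0.283\,t$. Then $F''$ has the sign of
$(1+8r)^3-81.504\,r(1-r)$. This function is convex on $[0,1/4]$, positive at $0$,
$r_0$ and $1/4$, and negative at $0.02$. Thus $F$ is convex, concave and convex on
three consecutive intervals, the first of which contains $r_0$. On the first, $F$ lies
above its tangent at $r_0$, which is positive there because $F(r_0)>0.0003$ and
$0<F'(r_0)<0.01$. On the third, $F\ge0$ because $F(1/4)=F'(1/4)=0$. On the second,
$F\ge0$ by concavity. Hence $\theta_{1/4}\ge0.283$.

\subsection*{An auxiliary lemma}

Write $\theta=\theta_p$ and $c=(1-p)/p\ge3$. Define
\[
h(u)=\begin{cases}2u-u^2,&u\le1,\\1,&u>1,\end{cases}\qquad
f(u)=e^{\theta h(u)},\qquad m(u)=(1-p)f(u)+pf(-cu).
\]
The function $h$ is nondecreasing, and $2u-u^2\le h(u)\le\min(1,2u)$.

\begin{lemma}\label{lem:mgf}
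\begin{enumerate}
\item[(a)] There are $u_*\in(0,1)$ and $c_0>0$, depending only on $p$, such that
\[
1-m(u)\ge c_0\min(1,u^2)\min\{1,\log^2(u/u_*)\}\qquad(u>0).
\]
\item[(b)] Let $X$ have mean zero, take each of its values with probability at least
$p$, and have smallest value $-cu<0$. Then $E\{f(X)\}\le m(u)$.
\end{enumerate}
\end{lemma}

The lemma is proved after the theorem. Part (b) is a quantitative form of the
two-point reduction for half-convex functions of \citet{cirtoaje}.

\subsection*{Part (a): the bound $e^{-\theta x^2}$}

Condition on $G$, so that $(*)$ holds. Since $(*)$ also holds for the $-D_l$, it
suffices to treat $T$. Put $H(\lambda)=\sum_lh(\lambda D_l)$. If $T>0$ and
$\hat\lambda=T/V$, then for all $\lambda>0$
\begin{equation}\label{eq:H}
H(\lambda)\ge2\lambda\Delta-\lambda^2V^2=T^2\{1-(1-\lambda/\hat\lambda)^2\}.
\end{equation}
This linearization is standard \citep{shao}. The difficulty is that $\hat\lambda$ is
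random. That monotonicity can remove the cost of optimizing such a parameter was shown
for products of linear factors by \citet{ming}. Our factors are not linear, and we
obtain monotonicity by completing each tilted law with an atom at zero.

Let $P_l$ be the law of $D_l$ and $P=\bigotimes_lP_l$. By Lemma~\ref{lem:mgf},
$E\{f(\lambda D_l)\}\le1$. Let $Q_{l,\lambda}$ be the probability measure obtained
from $f(\lambda y)P_l(dy)$ by adding the missing mass at $0$. Then
\begin{align*}
Q_{l,\lambda}(-\infty,y]&=E\{f(\lambda D_l);D_l\le y\}\qquad(y<0),\\
Q_{l,\lambda}(y,\infty)&=E\{f(\lambda D_l);D_l>y\}\qquad(y\ge0).
\end{align*}
The first expression is nonincreasing in $\lambda$ and the second is nondecreasing. So
$Q_{l,\lambda}$ increases stochastically with $\lambda$. By the quantile coupling, the
measure that $Q_\lambda=\bigotimes_lQ_{l,\lambda}$ gives to a coordinatewise
increasing subset of $\mathbb R^L$ is nondecreasing in $\lambda$. Also
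$Q_\lambda\ge e^{\theta H(\lambda)}P$ as measures.

Let $\lambda_1<\dots<\lambda_n$ be the finitely many values of $\hat\lambda$ on
$\{T\ge x\}$. Regard $H(\lambda)$ as a function on $\mathbb R^L$, and put
$\mathcal A_0=\emptyset$ and
$\mathcal A_j=\bigcup_{i\le j}\{H(\lambda_i)\ge x^2\}$. These are increasing subsets
of $\mathbb R^L$, so
\[
Q_{\lambda_j}(\mathcal A_j)
=Q_{\lambda_j}(\mathcal A_{j-1})+Q_{\lambda_j}(\mathcal A_j\setminus\mathcal A_{j-1})
\ge Q_{\lambda_{j-1}}(\mathcal A_{j-1})
+e^{\theta x^2}P(\mathcal A_j\setminus\mathcal A_{j-1}),
\]
where the first term is zero for $j=1$. Summing gives
$1\ge e^{\theta x^2}P(\mathcal A_n)$. By (\ref{eq:H}), $\mathcal A_n$ contains every
possible outcome with $T\ge x$. Hence
\begin{equation}\label{eq:first}
\pr(T\ge x)\le e^{-\theta x^2}.
\end{equation}

\subsection*{Part (a): the factor $1/x$}

We still condition on $G$. By (\ref{eq:first}), we may assume $x\ge2$, and it suffices
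to bound $\pr(x\le T\le x+1)$. Below, $C$ denotes constants depending only on $p$.

Discard the $D_l$ that vanish identically, and let $-cb_l<0$ be the smallest value of
$D_l$. The largest value is at most $E(D_l^+)/p=E(D_l^-)/p\le c^2b_l$, so
$|D_l|\le c^2b_l$. Define
\[
n(\lambda)=\sum_l\min(1,\lambda^2b_l^2),\qquad
\Psi(\lambda)=-\sum_l\log E\{f(\lambda D_l)\}\ge0,\qquad
\varepsilon=\frac1{32c^4}.
\]
For $\lambda$ in the grid $\{e^{j/x}:j\in\mathbb Z\}$, let
\[
\mathcal E_\lambda=\{H(\lambda)\ge x^2-1,\ x/2\le\lambda V\le2x\}.
\]
If $x\le T\le x+1$, then by (\ref{eq:H}) the event $\mathcal E_\lambda$ occurs at the
grid point with $e^{-1/x}<\lambda/\hat\lambda\le1$. We bound the union of these
events in three steps.

\emph{Step 1: the grid points with $n(\lambda)\le\varepsilon x^2$.} If all grid points
are of this kind, then $L\le\varepsilon x^2$ and $T\le\sqrt L<x$. Otherwise let
$\lambda_0$ be the largest of them. At most $\varepsilon x^2$ indices have
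$\lambda_0b_l>1$, and each contributes at most $1$ to $H(\lambda)$. Let $\Delta_0$ be
the sum of the other $D_l$. If $\mathcal E_\lambda$ occurs for some
$\lambda\le\lambda_0$, then $2\lambda\Delta_0\ge x^2-1-\varepsilon x^2\ge x^2/2$, and
so $\lambda_0\Delta_0\ge x^2/4$. By Hoeffding's inequality, this has probability at
most
\[
\exp\left\{-\frac{x^4/16}{2c^4\varepsilon x^2}\right\}=e^{-x^2}.
\]

\emph{Step 2: one grid point with $n(\lambda)>\varepsilon x^2$.} Consider the product
probability measure $\tilde P=e^{\theta H(\lambda)+\Psi(\lambda)}P$. Let
$\tilde q\le1$ be the concentration $\mathcal Q\{H(\lambda);1\}$ under $\tilde P$.
Cutting $[x^2-1,\infty)$ into unit intervals gives
\[
\pr(\mathcal E_\lambda)\le C\tilde q\,e^{-\Psi(\lambda)-\theta x^2}.
\]

Suppose that $\lambda b_l\le1$. The two extreme values of $h(\lambda D_l)$ are then
more than $\lambda b_l$ apart, and each has $\tilde P$-probability at least $pf(-c)$.
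The Kolmogorov--Rogozin inequality with $d_l=\min(1,\lambda b_l)$ gives
$\tilde q\le Cn_1^{-1/2}$, where $n_1=\sum_{l:\lambda b_l\le1}\lambda^2b_l^2$. There
are $n(\lambda)-n_1$ other indices, and by Lemma~\ref{lem:mgf} each contributes at
least $1/C$ to $\Psi(\lambda)$. So either $n_1\ge\varepsilon x^2/2$ or
$\Psi(\lambda)\ge x^2/C$. In both cases $\tilde qe^{-\Psi(\lambda)/2}\le C/x$, and
\begin{equation}\label{eq:one}
\pr(\mathcal E_\lambda)\le Cx^{-1}e^{-\theta x^2}e^{-\Psi(\lambda)/2}.
\end{equation}

\emph{Step 3: summation.} Let $\Lambda$ be the set of grid points with
$n(\lambda)>\varepsilon x^2$ and $\pr(\mathcal E_\lambda)>0$. We claim that
\begin{equation}\label{eq:count}
|\{\lambda\in\Lambda:\Psi(\lambda)\le y\}|\le Cy^{3/2}\qquad(y\ge1).
\end{equation}
Two estimates are needed. First, if $\lambda<\lambda'$, then for each $l$ one of
$|\log(\lambda b_l/u_*)|$ and $|\log(\lambda'b_l/u_*)|$ is at least
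$\frac12\log(\lambda'/\lambda)$. Lemma~\ref{lem:mgf} and $-\log v\ge1-v$ give, with
$c_1=c_0/4$,
\begin{equation}\label{eq:pair}
\Psi(\lambda)+\Psi(\lambda')\ge c_1n(\lambda)\min\{1,\log^2(\lambda'/\lambda)\}.
\end{equation}

Second, if $\lambda\in\Lambda$, then $x/2\le\lambda V\le2x$ is possible, so
\[
\sum_l\sum_d\lambda^2d^2\,1(\lambda|d|\le2x)\ge x^2/4,
\]
where $d$ runs over the at most $1/p$ values of $D_l$. Sum this over the points of
$\Lambda$ up to some $\lambda'$. For each $l$ and $d$, the resulting geometric series
is at most
\[
\frac{\min(4x^2,\lambda'^2d^2)}{1-e^{-2/x}}\le Cx^3\min(1,\lambda'^2b_l^2).
\]
Therefore
\begin{equation}\label{eq:below}
|\{\lambda\in\Lambda:\lambda\le\lambda'\}|\le Cx\,n(\lambda').
\end{equation}

Now consider the set in (\ref{eq:count}). Suppose that $2y<c_1\varepsilon x^2$. By
(\ref{eq:pair}), the logarithms of any two of its points differ by at most
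$C\sqrt y/x$, so it has at most $C\sqrt y$ points.

Suppose instead that $2y\ge c_1\varepsilon x^2$, so that $x\le C\sqrt y$. By
(\ref{eq:pair}), its points with $n(\lambda)>2y/c_1$ have logarithms within $1$ of each
other, so there are at most $x+1$ of them. By (\ref{eq:below}), at most $Cxy$ of its
points have $n(\lambda)\le2y/c_1$. This proves (\ref{eq:count}).

It follows that
$\sum_{\lambda\in\Lambda}e^{-\Psi(\lambda)/2}\le C\sum_{y=1}^\infty
y^{3/2}e^{-(y-1)/2}\le C$. Combining this with (\ref{eq:first}), Step 1 and
(\ref{eq:one}),
\[
\pr(T\ge x)\le e^{-\theta(x+1)^2}+e^{-x^2}+Cx^{-1}e^{-\theta x^2}
\le A_px^{-1}e^{-\theta x^2}.
\]
Averaging over $G$ completes the proof of (a).

\subsection*{Part (b)}

Let $\xi_1,\dots,\xi_n$ be independent, equal to $-c$ with probability $p$ and to $1$
otherwise. If a fraction $r<p$ of them equal $-c$, their self-normalized sum
$T_\xi=\sum_i\xi_i/(\sum_i\xi_i^2)^{1/2}$ is $\{nt(r)\}^{1/2}$. Take
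$n=\lfloor x^2/t(r_*)\rfloor+1$ and $j=\lfloor r_*n\rfloor$. The function $t$ decreases
on $[0,p)$, so $nt(j/n)>x^2$. By Stirling's formula,
\[
\pr(T_\xi>x)\ge\binom njp^j(1-p)^{n-j}\ge C^{-1}n^{-1/2}e^{-nI(r_*)}
\ge a_px^{-1}e^{-\theta x^2},
\]
because $n\le Cx^2$ and $nI(r_*)=\theta nt(r_*)\le\theta(x^2+1)$.

The set $\{T_\xi>x\}$ is open in $\mathbb R^n$. It is therefore enough to find
experiments in which, with probability tending to one, all but $n$ contributions
vanish, and these $n$ converge in law to $(\xi_1,\dots,\xi_n)$ after a common
rescaling.

In the equal-split design, give $n$ clusters the outcomes $Y_i(0)=1$ and $Y_i(1)=3$,
and set all other outcomes to zero. In units of $4k/N$, one of these clusters
contributes $-3$ if it is treated in arm $cbr$, and $1$ if it is a control in arm
$cbr$. In arm $cr$ it contributes $4\bar Z-1$, where $\bar Z$ is its treated fraction.

Let $M\to\infty$ with $k$ fixed. By symmetry between clusters, two given clusters share
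a block with probability at most $3/(M-1)$ plus the expected fraction of clusters in
the remainder. This tends to zero by Lemma~\ref{lem:equal}. The assignments of the $n$
clusters become independent, with $k\bar Z$ binomial $(k,1/2)$ in arm $cr$. Now let
$k\to\infty$. Then $4\bar Z-1\to1$ in arm $cr$, which gives the required limit for
$p=1/4$.

For general $p$, use the construction in the proof of Lemma~\ref{lem:bern} with $K=2$
and $q=2p$.

\section*{Proof of Lemma~\ref{lem:mgf}}

(a) Put $\mu_r=1-r/p$ and $v_r=1-r+c^2r$, so that $\mu_r^2/v_r=t(r)$. For
$0\le u\le1$, the variational formula for relative entropy gives
\[
\log m(u)=\max_{0\le r\le1}\{\theta(2u\mu_r-u^2v_r)-I(r)\}.
\]
For $r\ge p$ the expression in braces is nonpositive. For $r<p$ it is at most
$\theta t(r)-I(r)\le0$, with equality at $r=r_*$ and
$u=u_*:=\mu_{r_*}/v_{r_*}\in(0,1]$. Thus $m\le1$ on $[0,1]$ and $m(0)=m(u_*)=1$.
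Moreover $m$ decreases on $[1,\infty)$ and $m'(1)<0$. So $m(1)<1$ and $u_*<1$.

On $[0,1)$,
\[
m'(u)=2\theta(1-p)\{(1-u)f(u)-(1+cu)f(-cu)\}.
\]
This has the same zeros, with the same multiplicities, as
$w(u)=\log[(1-u)f(u)/\{(1+cu)f(-cu)\}]$, and
\[
w'(u)=\frac{1+c}{(1-u)(1+cu)}\Big[2\theta(1-u)(1+cu)\{1+(c-1)u\}-1\Big].
\]
The cubic in brackets is negative at $0$ and tends to $+\infty$ as $u\to-\infty$. It
therefore has at most two roots in $[0,1)$, counted with multiplicity. By Rolle's
theorem, $m'$ has at most three zeros there, counted with multiplicity.

Now $m'$ vanishes at $0$, at $u_*$, and at some point between them. These zeros are
thus simple, and there are no others. It follows that $m''(0)<0$, that $m''(u_*)<0$,
and that $m<1$ at all other points of $[0,1]$. Together with $m\le m(1)<1$ on
$[1,\infty)$, this gives (a).

(b) Because $\theta\le1/2$, the function $f$ is concave on $[0,\infty)$. Let
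$y=E(X\mid X\ge0)>0$ and $s=\{f(y)-1\}/y$. By Jensen's inequality,
$E\{f(X)-1;X\ge0\}\le sE(X^+)$.

Let $-cv$ be any negative value of $X$. Then $pcv\le E(X^-)=E(X^+)\le(1-p)y$, so
$v\le y$. Concavity gives $f(v)-1\ge sv$, and hence
\[
f(-cv)-1=\frac{m(v)-1}p-c\{f(v)-1\}\le\frac{m(v)-1}p-scv .
\]
Adding up and using $E(X)=0$,
\[
E\{f(X)\}-1\le\sum_v\frac{\pr(X=-cv)}p\{m(v)-1\}\le m(u)-1,
\]
since every term is nonpositive and $\pr(X=-cu)\ge p$.

\section*{Proof of Corollary~\ref{cor:test}}

Validity follows from Theorem~\ref{thm:main}(a) applied to both tails. Let $x_\alpha$
be the stated critical value and fix $\eta>0$. By Theorem~\ref{thm:main}(b), for small
$\alpha$ the worst-case error at the critical value $x_\alpha-\eta$ is at least
\[
\tfrac12\alpha\,a_px_\alpha^{-1}\exp\{\theta_p(2\eta x_\alpha-\eta^2)\}.
\]
This exceeds $\alpha$ once $\alpha$ is small enough.

\section*{Proof of Theorem~\ref{thm:var}}

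By $(*)$, $E(\Delta\mid G)=0$ and $E(\Delta^2\mid G)=E(V^2\mid G)$, which gives (a).

For (b), give half of the clusters the label $v_j=1$ and the others $v_j=-1$. Set
$Y_i(1)=-Y_i(0)=v_j/2$ for $i$ in cluster $j$. As half of each arm is treated, the
difference in means in an arm is the average label in that arm. So $\Delta$ is the
difference between the mean of a simple random sample of labels and the mean of its
complement. This has the stated variance.

For $n$ numbers in $\{-1/2,1/2\}$, the sample variance divided by $n$ is at most
$1/\{4(n-1)\}$. Using this twice with $n=km_{cr}/2$ and twice with $n=m_{cbr}/2$
bounds $\hat\sigma^2$. In the stated limit, $\hat\sigma^2/\var(\Delta)\to0$, while
$\Delta/\var(\Delta)^{1/2}$ is asymptotically standard normal by the central limit
theorem for the hypergeometric law.

\section*{Proof of Theorem~\ref{thm:normal}}

It suffices to treat $P_+$. Condition on $G$, on $J$ and on $D_J=b>0$. For the other
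blocks this imposes $D_l<b$ when $l<J$, and $D_l\le b$ when $l>J$. They remain
independent, and each remaining value still has probability at least $p$. Only
positive values have been removed, so their means are nonpositive.

Let $X_l=\max(D_l,-cb)$ for $l\ne J$. It lies in $[-cb,b]$, an interval of length
$R=b/p$. If $D_l\ge-cb$ surely, then $E(X_l)\le0$. Otherwise $X_l=-cb$ with probability
at least $p$, and $E(X_l)\le-pcb+(1-p)b=0$.

Put $B^2=E(U^2)$. We may assume $B>0$. Note that $\var(U^2)\le R^2B^2$. The event
$P_+\le\alpha$ requires $U\ge u$, where $u=R(3/\alpha)^{3/2}$. If $u\ge2B$,
Chebyshev's inequality gives
\[
\pr(U\ge u)\le\frac{R^2B^2}{(u^2-B^2)^2}\le\frac{R^2}{u^2}\le\alpha .
\]
Assume from now on that $u<2B$, and put $\eta=R/B$ and $v=\eta^{2/3}$. Then
$\eta\le v<0.53\alpha<0.27$.

We claim that
\begin{equation}\label{eq:be}
\pr(S\ge zB)\le\Phi(-z)+0.8\eta\qquad(z\ge0).
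\end{equation}
Let $s^2=\var(S)\le B^2$. If $s^2\ge B^2/2$, the event implies $S-E(S)\ge zs$, and the
Berry--Esseen error is at most $0.56R/s\le0.8\eta$. If $s^2<B^2/2$, then
$B^2/2<\sum_l\{E(X_l)\}^2\le-R\,E(S)$. Chebyshev's inequality then gives
$\pr(S\ge0)\le2\eta^2\le0.8\eta$. This proves (\ref{eq:be}).

The event $|U^2/B^2-1|\le v$ fails with probability at most $\eta^2/v^2=v$. On this
event $3(R/U)^{2/3}\ge2.7v$. Since $|y\Phi'(y)|\le1/4$, we also have
\[
|\Phi(-S/U)-\Phi(-S/B)|\le\tfrac14|\log(U/B)|\le0.2v .
\]
So on this event $P_+\le\alpha$ implies $\Phi(-S/B)\le\alpha-2.5v$. If
$\alpha\le2.5v$, that is impossible, and $\pr(P_+\le\alpha)\le v\le\alpha$. Otherwise
(\ref{eq:be}) gives $\pr(P_+\le\alpha)\le v+(\alpha-2.5v)+0.8\eta\le\alpha$.

\section*{Proof of Theorem~\ref{thm:power}}

The design satisfies the symmetry criterion in the proof of Lemma~\ref{lem:equal}, with
$G_0$ the division into blocks.

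Let $\chi_j=2Z_j-1$ and $A_{ij}=1(j\in\N_i)/|\N_i|$. In every block
$\sum_is_i=\sum_is_iZ_i=0$, so $\mu$ and $\beta$ cancel, and
\begin{equation}\label{eq:dec}
\frac{\sqrt N}{4\sigma}D_l=\frac{\zeta_l}{\sqrt L}
+\frac{\delta_N}{4\kappa}\sum_{l'=1}^Lg_{ll'},\qquad
g_{ll'}=\frac2N\sum_{i\in B_l}\sum_{j\in B_{l'}}A_{ij}s_i\chi_j .
\end{equation}
Here the $\zeta_l$ are independent standard normal variables, independent of the
assignment, and $\sum_{l'}|g_{ll'}|\le2/L$.

Condition on $G_0$. For $l\ne l'$, the variable $g_{ll'}$ has mean zero given the
assignment of either block, because $E(s_i)=E(\chi_j)=0$. Terms belonging to different
unordered pairs are thus uncorrelated, and
\[
E\Big\{\Big(\sum_{l\ne l'}g_{ll'}\Big)^2\Big\}\le2\sum_{l\ne l'}E(g_{ll'}^2)\le8/L .
\]
The $g_{ll}$ are independent, and their sum has variance at most $4/L$.

For distinct $i$ and $j$ in one cluster,
\[
E(s_i\chi_j)=E\{(2W_i-1)\chi_i\chi_j\}=-\frac1{2(k-1)}-\frac12=-\frac\kappa2 .
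\]
Such pairs contribute $-\kappa\rho_C$ to the conditional mean of $\sum_lg_{ll}$. Two
different clusters share a block with probability $3/(M-1)$. So the contribution of
the remaining pairs has expected absolute value, over $G_0$, at most $6/(M-1)$. Hence
$\sum_{l,l'}g_{ll'}+\kappa\rho_C\to0$ in probability, and $\sqrt N\Delta/(4\sigma)$
converges in law to $N(-\delta\rho/4,1)$.

The interference term in (\ref{eq:dec}) is $O(1/L)$ uniformly in $l$. Therefore
$\sqrt NV/(4\sigma)\to1$ in probability, which gives the limit of $T$. For the same
reason, both $\max_lD_l$ and $-\min_lD_l$ equal $\{1+o_p(1)\}V(2\log L/L)^{1/2}$. Since
$c=3$, with probability tending to one no contribution is truncated in $P_-$. The
omitted contribution and the correction term are negligible. Thus $P_--\Phi(T)\to0$ in
probability, and the result follows.

\section*{Proof of Theorem~\ref{thm:envelope}}

Let $\nu(\omega)$ be the mean of $Y$ given $\omega$ under (\ref{eq:model}). Suppose
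that $\nu^0(\omega)$ is always within Euclidean distance $d\sigma$ of $\nu(\omega)$ on
the coordinates used by the test, and that $E\{\phi(\omega,\nu^0+\epsilon)\}\le\alpha$.
Put $a(\omega)=E\{\phi(\omega,\nu^0+\epsilon)\mid\omega\}$. By the Neyman--Pearson
lemma, the power given $\omega$ is at most $\Phi[\Phi^{-1}\{a(\omega)\}+d]$. This is
increasing and concave in $a(\omega)$. By Jensen's inequality, the power is at most
$\Phi(d-z_\alpha)$.

If $\bar Z_j$ is the treated fraction of clique $j$, then for $i$ in that clique
\[
\nu_i=\mu+\left(\beta-\frac\gamma{k-1}\right)Z_i+\kappa\gamma\bar Z_j .
\]

(a) Define $\nu_i^0$ by replacing $\bar Z_j$ with $1/4+Z_i/2$. For each fixed
$\epsilon$, the outcomes $\nu^0+\epsilon$ satisfy $H_0$, so the level condition
applies. With $y=\bar Z_j-1/2$,
\[
\frac1k\sum_{i\in\text{clique }j}\left(\bar Z_j-\frac14-\frac{Z_i}2\right)^2
=\left(\frac12+y\right)\left(y-\frac14\right)^2
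+\left(\frac12-y\right)\left(y+\frac14\right)^2=\frac1{16}
\]
for every assignment. So we may take $d=\delta_N/4$.

(b) Let $f_j$ be the focal fraction of clique $j$. Given $\mathcal C$, the fraction
$\bar Z_j$ lies in a known interval of length $1-f_j$. For focal $i$, define $\nu_i^0$
by replacing $\bar Z_j$ with the midpoint of that interval. Then $\nu_F^0$ is a
function of $\mathcal C$, so the conditional level condition gives
$E\{\phi(\omega,\nu^0+\epsilon)\}\le\alpha$. Since $f_j(1-f_j)^2\le4/27$,
\[
\|\nu_F-\nu_F^0\|^2\le\kappa^2\gamma^2\sum_j\frac{kf_j(1-f_j)^2}4
\le\frac{\kappa^2\gamma^2N}{27}.
\]
So we may take $d=\delta_N/\sqrt{27}$.

\section*{Proof of Lemma~\ref{lem:bern}}

Give each unit a label $U_i$ and each cluster a shift $R_j$, all independent and
uniform modulo $K$. In arm $cr$, treat unit $i$ of cluster $j$ if
$U_i+R_j\in\{0,\dots,a-1\}$ modulo $K$. In arm $cbr$, treat cluster $j$ if
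$R_j\in\{0,\dots,a-1\}$. This generates the design. Given $G=(U_1,\dots,U_N)$, the
assignment of a cluster is a function of its arm and its shift, and (i)--(iii) follow.

Now let $a=1$, and take $n$ clusters of size $k$. For a cluster with arm indicator $W$,
\[
ND_j=\left(\frac Wq-\frac{1-W}{1-q}\right)X,\qquad
X=\sum_i\left\{KZ_iY_i(1)-\frac K{K-1}(1-Z_i)Y_i(0)\right\}.
\]
By choice of the potential outcomes, $X$ can be any affine function of the cluster's
treatments. Let $\bar Z$ be its treated fraction and $Z_1$ the treatment of its first
unit. In arm $cr$, $K\bar Z\to1$ in probability as $k\to\infty$.

If $q\ge1/2$, take $X=K\bar Z-(1-q)$. In the limit, $ND_j=1$ unless the cluster is
treated in arm $cbr$. If $q<1/2$, take $X=K(\bar Z-Z_1)-(1-q)$. In the limit, $ND_j=1$
unless the cluster is in arm $cr$ and $Z_1=1$. In both cases the exceptional event has
probability $p$, and on it the limit is $1-1/p=-c$. This is the limit required in the
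proof of Theorem~\ref{thm:main}(b).

\section*{Proof of Lemma~\ref{lem:strat}}

A simple random sample with sampling fraction $a/K$, in lowest terms, can be drawn as
follows. Split the population uniformly into $K$ equal parts labelled modulo $K$, and
take the parts $R,\dots,R+a-1$. The sample is uniform for each fixed $R$. If $R$ is
uniform modulo $K$, then given the split every element is chosen with probability
$a/K$.

In each stratum, let $R_1$ and $R_2$ be independent and uniform modulo $K_1$ and $K_2$.
They are also uniform modulo any divisor of $K_1$ and $K_2$, respectively. Split the
clusters, and use $R_1$ to select arm $cr$. For each possible value of $R_1$, draw in
advance independent splits of the resulting $cr$ units and $cbr$ clusters. Use $R_2$ to
select the treated sample from both.

Given $R_1$, $R_2$ and the arms, the two treated samples are independent and uniform,
so this generates the design. Let $G$ record all the splits. Given $G$, the assignment
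of a stratum is a function of $(R_1,R_2)$, which is uniform on $K_1K_2$ points, and
(i)--(iii) follow.

\end{document}
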